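# Only Symmetry Guarantees Statistic Recovery in Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference (VI) can return some statistics of a target exactly even when the variational family is misspecified. Marks, Paccagnan and van der Wilk (2026) explained this by a general sufficient condition based on symmetry, and left open the problem of finding a necessary and sufficient one. We solve this problem for regular parametric families. First, we prove that a continuous statistic is recovered for all invariant targets with a unique minimiser if and only if it is constant on the invariant distributions. This holds for every $f$-divergence other than the forward Kullback–Leibler (KL) divergence, with no smoothness assumption on $f$, provided that the statistic is analytic in the borderline case where $f$ grows like the forward KL generator. The forward KL is a true exception, and we characterise it separately. Second, we determine exactly which compact affine groups guarantee recovery of the mean, the covariance up to scale, and the correlation matrix in location–scale families. For Gaussian families and $\alpha$-divergences with $\alpha\ne1$, restricting to strongly log-concave targets does not change the answer. Third, we show that the known axis guarantee on the sphere cannot be extended to the oriented mean direction.

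## 1 Introduction

Bayesian computation often aims at a few summaries of a posterior, such as a mean, a correlation or a tail probability. Variational inference estimates them by minimising a divergence over a tractable family and reading the summaries off the minimiser (Wainwright and Jordan, 2008; Blei et al., 2017). Since the family rarely contains the target, one needs to know which of these estimates can be trusted.

Symmetry supplies one answer. Suppose that a group preserves both the target and the family, and that the minimiser is unique. Theorem 3.1 of Marks et al. (2026) shows that any statistic compatible with the group then takes its values, at the target and at the minimiser, in a common fixed set. When that set is a point, the statistic is recovered. Their conditions are not necessary: the correlation matrix violates them and is still recovered under elliptical symmetry. Their theorem also leaves room for a well-chosen divergence or family to recover statistics that the symmetry does not determine. This motivates the question we study:

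> *Can variational inference guarantee a statistic that the symmetry leaves undetermined?*

**Main contributions**

1. We give a necessary and sufficient condition for statistic recovery (Theorem 3.3). The condition involves only the group and the statistic. The forward KL is the only $f$-divergence that can recover any further analytic statistic, and Proposition 3.6 identifies what it recovers.

2. We classify the affine symmetries under which location–scale families recover means, covariances up to scale, and correlations (Corollary 4.1). Under a mild condition on $f$, the counterexamples can be taken arbitrarily close to the family in $C^2$ (Theorem 4.2).

3. We show that on the sphere the unique von Mises–Fisher minimiser can point directly away from a highly concentrated, rotationally symmetric target (Corollary 5.1).

Sufficiency in Theorem 3.3 follows from the argument of Marks et al. The new content is necessity. Its proof constructs invariant targets with prescribed expectations and a prescribed unique global minimiser.

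## 2 Related work

Most work on exact recovery gives sufficient conditions. Margossian and Saul (2025) proved recovery of the mean and correlations for log-concave targets under even and elliptical symmetry. Margossian et al. (2025) treat unimodal elliptical targets and strictly convex generators. Zellinger and Vergari (2026) allow multimodal targets for the forward KL and certain $\alpha$-divergences. The setting of arbitrary groups and statistics used here is due to Marks et al. (2026).

Two recent papers are closer to a converse. For families generated by Lie groups, Berthet et al. (2026) separate the directions in which symmetry forces the KL gradient to vanish from those in which it may not. They also characterise when the true parameter of a given target is a critical point. Their analysis is first order and concerns parameters, whereas ours concerns global minimisers and general statistics. Without symmetry, Bec et al. (2026) show that KL is the only $C^2$ $f$-divergence for which projection onto an associated family is given by moment matching. We fix an arbitrary regular family, allow nonsmooth $f$, and decide the question for each statistic separately.

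Our construction borrows two classical ideas. One is the use of fine oscillations to decouple the average of a function from the average of a nonlinear transform of it (Young, 1969; Tartar, 1979). The other is the purification theorem of Dvoretzky et al. (1951).

## 3 A necessary and sufficient condition for statistic recovery

Let $(\mathcal X,\mathcal B)$ be a countably generated measurable space with a $\sigma$-finite reference measure. All distributions below have densities with respect to this measure, and the members of the variational family $\mathcal Q$ have positive densities. For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, put $f(0)=\lim_{t\downarrow0}f(t)$ and consider

$$
\min_{Q\in\mathcal Q}D_f(P\|Q),\qquad D_f(P\|Q)=\int f\Big(\frac{dP}{dQ}\Big)\,dQ. \tag{$\star$}
$$

Let $\mathcal G$ be a group of measurable bijections of $\mathcal X$. A distribution $\pi$ is *invariant* if $g_\#\pi=\pi$ for all $g\in\mathcal G$, and $\mathcal Q$ is *stable* if $g_\#\mathcal Q\subseteq\mathcal Q$ for all $g$. A statistic is a map $S$ from a set of distributions $\operatorname{dom}(S)\supseteq\mathcal Q$ to a Hausdorff space.

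We say that $S$ is **recovered** if $S(Q^\star)=S(P)$ for every invariant $P\in\operatorname{dom}(S)$ for which $(\star)$ has a unique minimiser $Q^\star$. The relevant set of values is

$$
\Gamma_S^\circ(\mathcal G)=\{S(\pi)\mid \pi\in\operatorname{dom}(S)\text{ is invariant}\}.
$$

It is defined for every statistic. It is contained in the fixed set $\Gamma_S(\mathcal G)$ of Marks et al. whenever the latter is defined.

Fix an invariant $Q_0\in\mathcal Q$, and write $\mathbb E$ and $\|\cdot\|_1$ for expectation and $L^1$ norm under $Q_0$. For $Q\in\mathcal Q$ put

$$
u=\frac{dQ}{dQ_0},\qquad \delta=\mathbb E(1-u)_+=\tfrac12\|u-1\|_1 .
$$

Thus $\delta$ is the total variation distance from $Q$ to $Q_0$.

**Definition 3.1 (Regular family).** The family is *regular at $Q_0$* if the following hold.

- (R1) Every sequence in $\mathcal Q$ has a subsequence whose densities converge almost everywhere in $[0,\infty]$.
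- (R2) There are $Q_0$-integrable functions $s:\mathcal X\to\mathbb R^n$ and $H:\mathcal X\to\mathbb R^{n\times n}$, and vectors $\theta=\theta(Q)\in\mathbb R^n$, such that as $\delta\to0$ within $\mathcal Q$,
$$
|\theta|=O(\delta),\qquad \|u-1-\theta^\top s-\theta^\top H\theta\|_1=o(\delta^2).
$$

Property (R2) is a second-order Taylor expansion, with $s$ the score. Since $\mathbb E(u-1)=0$, we may centre $s$ and $H$, so we assume $\mathbb Es=0$. Gaussian, Student-$t$ and von Mises–Fisher families are regular at each of their members (Appendix B.1 and Section 5).

Call a distribution *tame* if its density with respect to $Q_0$ is bounded above and away from zero.

**Definition 3.2 (Continuous and analytic statistics).** The statistic $S$ is *continuous* if the following holds for every invariant $\pi\in\operatorname{dom}(S)$. Whenever tame invariant distributions $P_j$ satisfy $P_j\le C(\pi+Q_0)$ for a constant $C$, and $P_j(B)\to\pi(B)$ for all $B\in\mathcal B$, we have $P_j\in\operatorname{dom}(S)$ eventually and $S(P_j)\to S(\pi)$.

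It is *analytic* if each of its level sets has the form

$$
\{\pi\in\operatorname{dom}(S)\mid \Phi(\mathbb E_\pi\varphi)=0\}.
$$

Here $\varphi$ is a finite vector of functions integrable under every $\pi\in\operatorname{dom}(S)$, and $\Phi$ is a real-analytic map on a convex open set containing all the vectors $\mathbb E_\pi\varphi$. Both may depend on the level.

Approximation by simple functions shows that the sequences above satisfy $\mathbb E_{P_j}\varphi\to\mathbb E_\pi\varphi$ for every $\varphi\in L^1(\pi+Q_0)$. Hence means, covariances, correlations, standardised moments and probabilities of events are continuous and analytic on their natural domains. So are the quantiles of positive densities on $\mathbb R^d$, with $\varphi=\mathbf 1\{x_i\le y\}$ at level $y$. Weakly continuous statistics, such as rank correlations, are continuous.

Finally, let $\mathcal I$ be the $\sigma$-algebra of sets $B$ with $Q_0(B\,\triangle\,gB)=0$ for all $g\in\mathcal G$. A distribution $rQ_0$ is invariant exactly when $r$ is $\mathcal I$-measurable.

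> **Conditions**
>
> (A) The family $\mathcal Q$ is stable, and is regular at an invariant member $Q_0$.
>
> (B) The restriction of $Q_0$ to $\mathcal I$ has no atoms.
>
> (C) The statistic $S$ is continuous.

Condition (B) holds as soon as some invariant real function, such as a radius or a latitude, has a continuous distribution.

Say that $f$ has *KL growth* if $f(0)<\infty$ and $f(t)/(t\log t)$ stays between two positive constants as $t\to\infty$. The reverse KL, total variation, Hellinger, $\chi^2$, Jensen–Shannon and Jeffreys divergences do not have KL growth. Neither does any $\alpha$-divergence with $\alpha\neq1$, where $f''(t)=t^{\alpha-2}$.

**Theorem 3.3 (Characterisation of statistic recovery).** *Assume Conditions (A)–(C), and suppose that $D_f$ is not a constant multiple of the forward KL divergence. If $f$ has KL growth, assume also that $S$ is analytic. Then*

$$
S\text{ is recovered}\quad\Longleftrightarrow\quad \Gamma^\circ_S(\mathcal G)\text{ is a singleton}.
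$$

*Moreover, if $f$ does not have KL growth, the values $S(P)$ of the tame invariant targets whose unique minimiser is $Q_0$ are dense in $\Gamma_S^\circ(\mathcal G)$.*

The proof is in Appendix A.3. The last assertion also settles partial recovery. Symmetry places $S(P)$ in $\Gamma^\circ_S(\mathcal G)$, and knowing the entire minimiser does not confine it to any smaller closed subset.

The theorem rests on the following construction, proved in Appendix A.2.

**Proposition 3.4 (Prescribed expectations and minimiser).** *Assume Conditions (A) and (B), and suppose that $D_f$ is not a constant multiple of the forward KL divergence. There are numbers $0<a<1<b$ and a finite set $\mathcal T\subset(0,\infty)$ with the following property. For every invariant $\pi$ with $a\le d\pi/dQ_0\le b$, and all $\varphi_1,\dots,\varphi_N\in L^1(Q_0)$, there is an invariant $P$ such that*

1. *$dP/dQ_0$ takes values in $\mathcal T$;*
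2. *$\mathbb E_P\varphi_j=\mathbb E_\pi\varphi_j$ for all $j$;*
3. *$Q_0$ is the unique minimiser of $D_f(P\|\cdot)$ over $\mathcal Q$.*

*If $f$ does not have KL growth, such a set $\mathcal T$ exists for every choice of $0<a<1<b$.*

**Remark 3.5.** None of the three conditions can be omitted, even for the reverse KL. Take $\mathcal G$ trivial and let $\mathcal Q=\operatorname{dom}(S)$ consist of all positive densities, so that every statistic is recovered. On a finite space this violates (B), and on $[0,1]$ it violates regularity. For (C), the statistic that sends a target to its unique minimiser is always recovered and is usually not constant.

The forward KL must be excluded, since Gaussian approximations then match the covariance. Its additional guarantees are exactly those implied by the likelihood equations, as we prove in Appendix A.4.

**Proposition 3.6 (Forward KL).** *Let $f(t)=t\log t$ and let $S$ be analytic. Assume Conditions (A)–(C) at every invariant $Q\in\mathcal Q$, with score $s_Q$. Assume also that $\mathbb E_Ps_Q=0$ whenever $Q$ is the unique minimiser for an invariant $P\in\operatorname{dom}(S)$. Then $S$ is recovered if and only if*

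$$
\mathbb E_\pi s_Q=0\quad\Longrightarrow\quad S(\pi)=S(Q)
$$

*for all invariant $\pi\in\operatorname{dom}(S)$ and all invariant $Q\in\mathcal Q$.*

## 4 Location–scale families: which symmetries recover which statistics

Let $q_\circ$ be a positive, spherically symmetric $C^2$ density on $\mathbb R^d$. Assume that it has finite second moments and that $(1+|x|)^j|\nabla^jq_\circ(x)|$ is integrable for $j=1,2$. Let $\mathcal Q$ consist of the laws $Q_{\nu,L}$ of $\nu+LX$, where $X\sim q_\circ$, $\nu\in\mathbb R^d$ and $L$ is positive definite.

Fix $m\in\mathbb R^d$ and a compact group $\mathcal A\subset\mathrm{GL}(d,\mathbb R)$, and let

$$
\mathcal G=\{x\mapsto m+A(x-m)\mid A\in\mathcal A\},\qquad M=\int_{\mathcal A}AA^\top\,dA,
$$

where $dA$ is the Haar probability measure. Then $AMA^\top=M$ for all $A\in\mathcal A$.

By polar decomposition, $\mathcal Q$ is stable under all invertible affine maps, and $Q_0=Q_{m,M^{1/2}}$ is invariant. Regularity is checked in Appendix B.1, so Condition (A) holds. The invariant function $(x-m)^\top M^{-1}(x-m)$ has a continuous distribution, which gives Condition (B).

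### 4.1 Classification of the symmetries

We take the domain of each statistic to be the densities with finite second moments.

**Corollary 4.1.** *Suppose that $D_f$ is not a constant multiple of the forward KL divergence.*

1. *The mean is recovered if and only if $\mathcal A$ fixes no nonzero vector.*
2. *The normalised covariance $\Sigma/\operatorname{tr}\Sigma$ is recovered if and only if the only $\mathcal A$-invariant subspaces are $\{0\}$ and $\mathbb R^d$.*
3. *The correlation matrix is recovered if and only if every $\mathcal A$-invariant subspace is spanned by coordinate vectors.*
4. *No variance $v^\top\Sigma v$ with $v\ne0$ is recovered.*
5. *For bounded measurable $\varphi$, the expectation of $\varphi$ is recovered if and only if the Haar average of $\varphi$ over $\mathcal G$ is almost everywhere constant.*

The proof is in Appendix B.2. Part 3 treats directly the statistic that fell outside the conditions of Marks et al. It shows that correlations are recovered under elliptical symmetry, and under independent elliptical symmetries of blocks of coordinates. For $d\ge2$, they are not recovered under even symmetry or exchangeability alone.

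### 4.2 Necessity for log-concave targets

The targets in Proposition 3.4 may oscillate rapidly, while many positive results assume a log-concave or unimodal target. For analytic statistics, the failure of recovery does not depend on such oscillations.

**Theorem 4.2 (Smooth counterexamples).** *Suppose that $f$ is $C^3$ near $1$, with $f''(1)>0$ and $f''(1)+f'''(1)\neq0$. Let $S$ be continuous and analytic, and suppose that $\Gamma^\circ_S(\mathcal G)$ is not a singleton. For every $\varepsilon>0$ there is an invariant target $P=e^{\ell}Q_0$ in $\operatorname{dom}(S)$, with $\|\ell\|_{C^2}<\varepsilon$, whose unique minimiser is $Q_0$ and for which $S(P)\ne S(Q_0)$.*

The proof is in Appendix B.3. For $\alpha$-divergences we have $f''(1)+f'''(1)=\alpha-1$, so every $\alpha\neq1$ is covered, including the reverse KL. If $\mathcal Q$ is Gaussian and $\varepsilon$ is small, then $P$ is strongly log-concave. In that case Corollary 4.1 remains true when recovery is required only for strongly log-concave targets.

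## 5 von Mises–Fisher family: the axis cannot be oriented

Let $\mathcal X$ be the unit sphere in $\mathbb R^d$, $d\ge3$, with its uniform measure. Let $Q_{\nu,\kappa}$ have density proportional to $\exp(\kappa\nu^\top x)$, where $|\nu|=1$ and $\kappa>0$. Let $\mathcal G$ be the group of rotations fixing a unit vector $e$. Marks et al. showed that the axis $\operatorname{span}(e)$ is recovered. One might hope that VI also identifies the end of the axis near which the target lies.

The family is stable, and each $Q_{\pm e,\kappa}$ is invariant. For (R1), pass to a subsequence with $\nu_j\to\nu$ and $\kappa_j\to\kappa\in[0,\infty]$. The densities converge everywhere if $\kappa<\infty$, and tend to zero off $\nu$ otherwise.

For (R2), the density is a smooth function of $(\kappa\nu,x)$. The mean is the gradient of the log-partition function in the parameter $\kappa\nu$, and the Hessian of that function is positive definite. The map from $\kappa\nu$ to the mean is therefore a diffeomorphism onto its image. The means of $Q$ and $Q_0$ differ by at most $2\delta$, so their parameters differ by $O(\delta)$, and Taylor's theorem gives (R2). The latitude $e^\top x$ gives Condition (B).

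**Corollary 5.1.** *Suppose that $f$ is not affine and does not have KL growth. For all $\kappa,\varepsilon>0$ there is a rotationally symmetric target $P$, with density bounded above and away from zero, such that*

$$
\mathbb E_P[e^\top x]>1-\varepsilon\qquad\text{and the unique minimiser is }Q_{-e,\kappa}.
$$

This is Proposition 3.4 with $Q_0=Q_{-e,\kappa}$, $\varphi(x)=e^\top x$ and $\pi=Q_{e,\kappa'}$ for large $\kappa'$.

**Remark 5.2.** A growth restriction is needed here and in the density assertion of Theorem 3.3. Let $D_f$ be the sum of the forward KL and total variation, and suppose that $Q_{-e,\kappa}$ is the unique minimiser. Comparison with $Q_{e,\kappa}$ gives $2\kappa\,\mathbb E_P[e^\top x]\le1$.

## 6 Discussion

Under the conditions above, and apart from the forward KL, the choice of divergence and family has no effect on which statistics are guaranteed. They are exactly those that the symmetry already determines. This is a statement about guarantees over classes of targets, and VI may still be accurate for a particular target.

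Three limitations remain. Uniqueness of the minimiser is part of our definition of recovery, as in Marks et al.; we prove it for all our counterexamples, but the positive direction assumes it. Property (R2) excludes nonparametric mean-field families. Finally, for generators with KL growth our characterisation covers only analytic statistics.

## References

- J. Bec, T. Le Corre and A. Garivier (2026). On minimum divergence for distribution reconstruction. arXiv:2610.21872.
- Q. Berthet, P. Bartlett, R. Elie and Y.-H. Wu (2026). Statistical geometry of group actions: symmetry, transport, estimation. arXiv:2611.10111.
- D. M. Blei, A. Kucukelbir and J. D. McAuliffe (2017). Variational inference: a review for statisticians. *JASA* 112, 859–877.
- A. Dvoretzky, A. Wald and J. Wolfowitz (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* 1, 59–74.
- C. C. Margossian, I. E. Rankin and L. K. Saul (2025). Generalized guarantees for variational inference in the presence of even and elliptical symmetry. arXiv:2511.01064, revised version.
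- C. C. Margossian and L. K. Saul (2025). Variational inference in location-scale families: exact recovery of the mean and correlation matrix. *AISTATS*. arXiv:2410.11067.
- D. Marks, D. Paccagnan and M. van der Wilk (2026). Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310.
- L. Tartar (1979). Compensated compactness and applications to partial differential equations. In *Nonlinear Analysis and Mechanics: Heriot–Watt Symposium IV*. Pitman.
- M. J. Wainwright and M. I. Jordan (2008). Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1, 1–305.
- L. C. Young (1969). *Lectures on the Calculus of Variations and Optimal Control Theory*. Saunders.
- L. Zellinger and A. Vergari (2026). Even more guarantees for variational inference in the presence of symmetries. arXiv:2604.21407.

## A Additional material for Section 3

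### A.1 Two preliminary lemmas

The theorem of Dvoretzky et al. (1951) states the following. Given finitely many finite atomless measures $\mu_j$ on a measurable space, and measurable functions $\lambda_0,\dots,\lambda_J\ge0$ with sum one, there is a measurable partition $B_0,\dots,B_J$ with $\mu_j(B_i)=\int\lambda_i\,d\mu_j$ for all $i,j$. Applying it to the restrictions to $\mathcal I$ of the measures $\phi_+Q_0$ and $\phi_-Q_0$ gives the form we need.

**Lemma A.1 (Purification).** *Assume Condition (B). Let $\lambda_0,\dots,\lambda_J\ge0$ be $\mathcal I$-measurable with sum one, and let $\mathcal F\subset L^1(Q_0)$ be finite. There is a partition $B_0,\dots,B_J\in\mathcal I$ with $\mathbb E[\mathbf 1_{B_i}\phi]=\mathbb E[\lambda_i\phi]$ for all $i$ and all $\phi\in\operatorname{span}\mathcal F$.*

The function $h(v)=vf(1/v)$ is convex, and $uf(t/u)=t\,h(u/t)$. Put

$$
\mathcal K=\{(t,k)\mid t>0,\ k\in\partial h(1/t)\}.
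$$

Every $(t,k)\in\mathcal K$ satisfies

$$
uf(t/u)\ge f(t)+k(u-1)\qquad\text{for all }u>0. \tag{1}
$$

Where $f$ is differentiable, $k=f(t)-tf'(t)$. Let $\mathcal C$ be the interior of the convex hull of $\mathcal K$.

**Lemma A.2 (Geometry of the generator).** *Suppose that $D_f$ is not a constant multiple of the forward KL divergence.*

1. *There are $(t_0,k_0)\in\mathcal K$ and $c>0$ such that*
$$
uf(t_0/u)\ge f(t_0)+k_0(u-1)+c(1-u)_+^2\qquad\text{for all }u>0. \tag{2}
$$
2. *There are $0<a<1<b$ and $\bar k\in\mathbb R$ with $(a,\bar k),(b,\bar k)\in\mathcal C$.*
3. *If $f$ does not have KL growth, such a $\bar k$ exists for all $0<a<1<b$.*

**Proof.** *Part 1.* An affine $f$ gives the zero multiple of the forward KL, so $h$ is not affine. Hence $h$ lies strictly below its chord somewhere in an interval $[v_0,v_1]\subset(0,\infty)$. For small $\eta>0$ the same is true of $h(v)-\eta v^2$. The difference between this function and its chord is then minimised at an interior point $v_*$. Rearranging gives, for some $k_0$,

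$$
h(v)-h(v_*)-k_0(v-v_*)\ge\eta(v-v_*)^2\qquad\text{on }[v_0,v_1].
$$

The left side is convex and vanishes at $v_*$. It is therefore nonnegative everywhere, and at least $\eta(v_*-v_0)^2$ on $(0,v_0]$. So it dominates a positive multiple of $(v_*-v)_+^2$. Take $t_0=1/v_*$ and $v=u/t_0$.

*Part 2.* Suppose that $\mathcal K$ lies in a line. The line is not vertical, so $h'(v)=\beta_0-\beta/v$ for some constants. Integrating and using $f(1)=0$ gives $f(t)=\beta t\log t+\beta_0(1-t)$, which is excluded.

Thus $\mathcal C$ is nonempty, and so is dense in the convex hull of $\mathcal K$. Its projection on the first coordinate is an interval dense in $(0,\infty)$, hence equals $(0,\infty)$. Choose $(1,\bar k)\in\mathcal C$ and use that $\mathcal C$ is open.

*Part 3.* Choose $k(t)\in\partial h(1/t)$ for each $t$. This function is nonincreasing, and $k(t)\to f(0)$ as $t\downarrow0$. At least one of the following holds:

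$$
f(0)=\infty,\qquad \limsup_{t\to\infty}\frac{|k(t)|}t=\infty,\qquad \liminf_{t\to\infty}\frac{|k(t)|}t=0.
$$

Indeed, otherwise $f(0)<\infty$ and $-k(t)\asymp t$ at infinity. Since $(f(t)/t)'=-k(t)/t^2$ almost everywhere, $f$ would have KL growth.

In the three cases there are points $z_j\in\mathcal K$ with $|z_j|\to\infty$ and $z_j/|z_j|\to\omega$, where $\omega$ is $(0,1)$, $(0,-1)$ and $(1,0)$ respectively. Taking convex combinations of a ball in $\mathcal C$ with $z_j$, with weight $\tau/|z_j|$ on $z_j$, shows that $\mathcal C+\tau\omega\subseteq\mathcal C$ for all $\tau\ge0$. Choose $(a,k_a),(b,k_b)\in\mathcal C$, and take $\bar k=\max(k_a,k_b)$, $\min(k_a,k_b)$ and $k_a$ respectively. $\square$

### A.2 Proof of Proposition 3.4

The proof has four steps. We first choose the density ratio at random, so that its mean is the prescribed ratio while the mean slope in (1) is constant. We then bound the objective, remove the randomness, and check global optimality.

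**Step 1: weights.** Take $t_0,k_0,c,a,b,\bar k$ from Lemma A.2. For small $\lambda\in(0,1)$, both points

$$
\frac{(t,\bar k)-\lambda(t_0,k_0)}{1-\lambda},\qquad t\in\{a,b\},
$$

are finite convex combinations of points of $\mathcal K$. Interpolating linearly in $t$, we obtain points $(t_i,k_i)\in\mathcal K$ for $1\le i\le J$, and nonnegative affine functions $\lambda_i$ on $[a,b]$, such that

$$
\lambda_0\equiv\lambda,\qquad \sum_{i=0}^J\lambda_i(t)\,(1,t_i,k_i)=(1,t,\bar k). \tag{3}
$$

Set $\mathcal T=\{t_0,\dots,t_J\}$, which does not depend on $\pi$ or the $\varphi_j$. Set also

$$
K=1+\max_i|k_i-\bar k|,\qquad \varepsilon=\min\Big\{\frac\lambda4,\frac{c\lambda^2}{8K}\Big\}.
$$

**Step 2: a bound valid for every partition.** Define

$$
F_i(u)=uf(t_i/u)-f(t_i)-\bar k(u-1).
$$

All points of $\mathcal K$ have $k\le f(0)$, and $\mathcal C$ is open, so $\bar k<f(0)$. Each $F_i$ is convex, with $F_i(u)/u\to f(0)-\bar k>0$ as $u\to\infty$. Hence there is $R>1$ such that every $F_i$ is nondecreasing on $[R,\infty)$.

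For a partition $B_0,\dots,B_J\in\mathcal I$, put

$$
r=\sum_it_i\mathbf 1_{B_i},\qquad z=\sum_i(k_i-\bar k)\mathbf 1_{B_i}.
$$

Suppose that $\mathbb Er=1$, and let $P=rQ_0$. Since $\mathbb E(u-1)=0$,

$$
\Delta(Q):=D_f(P\|Q)-D_f(P\|Q_0)=\sum_i\mathbb E[\mathbf 1_{B_i}F_i(u)].
$$

For either choice $w=u$ or $w=\min(u,R)$, we have $F_i(u)\ge F_i(w)$ and $(1-w)_+=(1-u)_+$. By (1), (2) and Jensen's inequality,

$$
\Delta(Q)\ge\mathbb E[z(w-1)]+c\,\big(\mathbb E[\mathbf 1_{B_0}(1-u)_+]\big)^2. \tag{4}
$$

**Step 3: the partition.** By (R2), there are $C<\infty$ and $\rho\in(0,1)$ such that, whenever $0<\delta<\rho$,

$$
|\theta|\le C\delta,\qquad \|u-1-\theta^\top s\|_1\le\varepsilon\delta,\qquad \|u-1-\theta^\top s-\theta^\top H\theta\|_1\le\varepsilon\delta^2. \tag{5}
$$

Consider the three sets

$$
\{(-\vartheta^\top s)_+\mid |\vartheta|\le C\},\qquad \{\min(u,R)-1\mid Q\in\mathcal Q\},\qquad \{(1-u)_+\mid Q\in\mathcal Q\}.
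$$

The first is compact in $L^1(Q_0)$. The other two are relatively compact by (R1) and bounded convergence. Let $\mathcal F$ consist of a finite $\varepsilon\rho^2$-net of their union, the constant $1$, the functions $\varphi_j$, and the entries of $s$ and $H$.

Apply Lemma A.1 with the weights $\lambda_i(d\pi/dQ_0)$. By (3), the resulting partition satisfies

$$
\mathbb E[r\phi]=\mathbb E_\pi\phi,\qquad \mathbb E[z\phi]=0,\qquad \mathbb E[(\mathbf 1_{B_0}-\lambda)\phi]=0\qquad\text{for all }\phi\in\operatorname{span}\mathcal F. \tag{6}
$$

In particular, $P=rQ_0$ is an invariant probability measure with properties 1 and 2.

**Step 4: global optimality.** Let $Q\neq Q_0$. We claim that, for a suitable choice of $w$, the $L^1$ distances to $\operatorname{span}\mathcal F$ satisfy

$$
\operatorname{dist}(w-1,\operatorname{span}\mathcal F)\le\varepsilon\delta^2,\qquad \operatorname{dist}\big((1-u)_+,\operatorname{span}\mathcal F\big)\le2\varepsilon\delta. \tag{7}
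$$

If $\delta\ge\rho$, take $w=\min(u,R)$. Both bounds then follow from the choice of the net.

If $\delta<\rho$, take $w=u$. The first bound is the last inequality in (5). For the second, (5) shows that $(1-u)_+$ is within $\varepsilon\delta$ of $\delta\,(-(\theta/\delta)^\top s)_+$. The latter function is within $\varepsilon\rho^2\delta$ of $\operatorname{span}\mathcal F$.

Since $|z|\le K$ and $|\mathbf 1_{B_0}-\lambda|\le1$, equations (6) and (7) give

$$
|\mathbb E[z(w-1)]|\le K\varepsilon\delta^2\le\frac{c\lambda^2\delta^2}8,\qquad \mathbb E[\mathbf 1_{B_0}(1-u)_+]\ge(\lambda-2\varepsilon)\delta\ge\frac{\lambda\delta}2.
$$

By (4), $\Delta(Q)\ge c\lambda^2\delta^2/8>0$. This is property 3. $\square$

### A.3 Proof of Theorem 3.3

**Sufficiency.** This step is the argument of Marks et al. (2026). Let $P$ be invariant. A change of variables gives

$$
D_f(P\|g_\#Q)=D_f(g_\#P\|g_\#Q)=D_f(P\|Q).
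$$

Since $\mathcal Q$ is stable, a unique minimiser $Q^\star$ is invariant. Thus $S(P)$ and $S(Q^\star)$ both lie in $\Gamma_S^\circ(\mathcal G)$, and they agree if this set is a singleton.

**Approximation.** Let $\mathcal Y_0$ be the set of values $S(P)$ of the tame invariant $P\in\operatorname{dom}(S)$ whose unique minimiser is $Q_0$. Let $a,b$ be as in Proposition 3.4. We claim that every invariant $\pi\in\operatorname{dom}(S)$ satisfies

$$
a\le d\pi/dQ_0\le b\quad\Longrightarrow\quad S(\pi)\in\overline{\mathcal Y_0}. \tag{8}
$$

Enumerate a countable algebra generating $\mathcal B$. Let $P_j$ be given by Proposition 3.4 for the indicators of its first $j$ sets. Then $P_j\le(\max\mathcal T)Q_0$. Every set in $\mathcal B$ can be approximated in $Q_0$-measure by sets of the algebra, so $P_j(B)\to\pi(B)$ for all $B\in\mathcal B$. Condition (C) gives (8).

For an arbitrary invariant $\pi=rQ_0$, let $\pi_j$ have $Q_0$-density proportional to $\min\{j,\max\{r,1/j\}\}$. These truncations are tame and invariant. They converge to $\pi$ in total variation, and $\pi_j\le2(\pi+Q_0)$ for large $j$.

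We record one consequence. If a finite vector of functions $\varphi$ is integrable under $\pi$ and $Q_0$, there is a bounded $\mathcal I$-measurable $\xi$ with

$$
\mathbb E\xi=0,\qquad \mathbb E[\xi\varphi]=\mathbb E_\pi\varphi-\mathbb E\varphi. \tag{9}
$$

Indeed, as $\xi$ ranges over bounded, centred, $\mathcal I$-measurable functions, the vectors $\mathbb E[\xi\varphi]$ form a finite-dimensional linear space. This space is closed and contains each $\mathbb E_{\pi_j}\varphi-\mathbb E\varphi$, so it contains their limit.

**Necessity without KL growth.** Let $\pi\in\operatorname{dom}(S)$ be invariant. By Condition (C), $\pi_j\in\operatorname{dom}(S)$ eventually and $S(\pi_j)\to S(\pi)$. Since $a$ and $b$ are now arbitrary, (8) applies to these $\pi_j$, and so $S(\pi)\in\overline{\mathcal Y_0}$. This proves the density assertion. If $S$ is recovered, then $\mathcal Y_0\subseteq\{S(Q_0)\}$, and hence $\Gamma^\circ_S(\mathcal G)=\{S(Q_0)\}$.

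**Necessity with KL growth.** Suppose that $S$ is analytic and recovered, and let $\Phi,\varphi$ describe its level set through $Q_0$. Given an invariant $\pi\in\operatorname{dom}(S)$, choose $\xi$ as in (9).

For small $\tau>0$, the distribution $(1+\tau\xi)Q_0$ belongs to $\operatorname{dom}(S)$ by Condition (C), and its density ratio lies in $[a,b]$. By (8), its statistic equals $S(Q_0)$. Therefore

$$
\Phi\big((1-\tau)\mathbb E\varphi+\tau\mathbb E_\pi\varphi\big)=0 \tag{10}
$$

for small $\tau>0$. The left side is analytic on a neighbourhood of $[0,1]$, so it vanishes at $\tau=1$. Hence $S(\pi)=S(Q_0)$. $\square$

### A.4 Proof of Proposition 3.6

The next lemma is used here and in Appendix B.3.

**Lemma A.3 (Small perturbations).** *Assume (R2). Let $f$ be $C^2$ near $1$ with $f''(1)>0$, and put $k(t)=f(t)-tf'(t)$. If $\|r-1\|_\infty$ is sufficiently small, $\mathbb Er=1$ and $\mathbb E[k(r)s]=0$, then $Q_0$ is the unique minimiser for $P=rQ_0$.*

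**Proof.** Near $1$, $h''$ is bounded below by a positive constant. Extending by convexity as in Lemma A.2, we find that (2) holds with $(t,k(t))$ in place of $(t_0,k_0)$, with a single $c>0$ for all $t$ near $1$.

There is $C<\infty$ such that $\inf_\vartheta\|u-1-\vartheta^\top s\|_1\le C\delta^2$ for every $Q\in\mathcal Q$. For small $\delta$ this follows from (R2), and for the remaining $\delta$ we take $\vartheta=0$. Using $\mathbb Es=0$, $\mathbb E(u-1)=0$ and Jensen's inequality,

$$
D_f(P\|Q)-D_f(P\|Q_0)\ge\mathbb E[(k(r)-k(1))(u-1)]+c\delta^2\ge\big(c-C\|k(r)-k(1)\|_\infty\big)\delta^2.
$$

The last coefficient is positive when $\|r-1\|_\infty$ is small. $\square$

**Proof of Proposition 3.6.** A unique minimiser for an invariant target is invariant, and by assumption it solves the likelihood equations. This gives sufficiency.

Conversely, suppose that $S$ is recovered. Let $Q_0\in\mathcal Q$ and $\pi\in\operatorname{dom}(S)$ be invariant, with $\mathbb E_\pi s=0$ for $s=s_{Q_0}$. Let $\Phi,\varphi$ describe the level set through $Q_0$, and apply (9) to the vector $(s,\varphi)$. The resulting $\xi$ satisfies $\mathbb E[\xi s]=0$. Here $k(t)=-t$, so Lemma A.3 shows that $(1+\tau\xi)Q_0$ has unique minimiser $Q_0$ for small $\tau$. Thus (10) holds for small $\tau>0$, and analyticity gives $S(\pi)=S(Q_0)$. $\square$

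## B Additional material for Section 4

### B.1 Regularity of location–scale families

We first show that if $(\nu_j,L_j)$ leaves every compact subset of the parameter space, then the densities tend to zero locally in measure. By $L^1$ approximation, it suffices to prove this with $q_\circ$ replaced by a bounded function of compact support. Every subsequence has a further subsequence of one of three types:

- The least eigenvalue of $L_j$ tends to zero. The supports then lie in slabs of vanishing width.
- We have $\det L_j\to\infty$. The functions then tend to zero uniformly.
- The $L_j$ are bounded and $|\nu_j|\to\infty$. The supports then leave every ball.

This proves the claim. Along convergent parameters the densities converge pointwise, so (R1) follows.

For (R2), an affine change of variables lets us assume that $Q_0=Q_{0,I}$. If $Q_{\nu,L}=Q_0$, then all iterates of $x\mapsto\nu+Lx$ preserve $Q_0$. By the claim, their parameters stay in a compact set, which forces $L=I$ and then $\nu=0$. Combining this with the claim again, $\delta\to0$ implies $\theta:=(\nu,L-I)\to0$.

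The parameter derivatives of the density up to order two are finite combinations of affine images of the functions $x^\beta\partial^\gamma q_\circ$, with $|\beta|\le|\gamma|\le2$ and continuous coefficients. These functions are integrable, and affine maps act continuously on $L^1$. Hence the density is a $C^2$ function of $\theta$ with values in $L^1$.

Its derivative at $\theta=0$ in a direction $(v,B)$, with $B$ symmetric, is $-\operatorname{div}\big(q_\circ(x)(v+Bx)\big)$. If this vanishes, the flow of the vector field $v+Bx$ preserves $Q_0$. The flow maps have positive definite linear parts $e^{tB}$, so the preceding paragraph gives $B=0$ and $v=0$. The derivative is therefore injective, which yields $|\theta|=O(\delta)$. Taylor's theorem completes the proof of (R2). $\square$

### B.2 Proof of Corollary 4.1

All five statistics are continuous and analytic. By Theorem 3.3, it remains to decide when they are constant on invariant distributions.

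The mean of an invariant distribution is $m+v$ with $v$ fixed by $\mathcal A$. Its covariance is a positive definite $V$ with $AVA^\top=V$ for all $A\in\mathcal A$. Every such pair is attained by an invariant Gaussian. This proves part 1, and taking $V=\tau M$ with $\tau>0$ proves part 4.

Parts 2 and 3 use two observations.

- For $V$ as above, $VM^{-1}$ commutes with $\mathcal A$ and is diagonalisable with positive eigenvalues. Its eigenspaces are therefore $\mathcal A$-invariant.
- Let $W$ be an invariant subspace, and let $\Pi$ be the orthogonal projection onto $W$ for the invariant inner product $x^\top M^{-1}y$. Then $\Pi$ commutes with $\mathcal A$, and $N=\Pi M$ is symmetric and positive semidefinite. So $M+\tau N$ is an invariant covariance for every $\tau\ge0$.

If there are only trivial invariant subspaces, the first observation makes $V$ a multiple of $M$. Otherwise, the second gives invariant covariances that are not proportional. This proves part 2.

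Suppose that every invariant subspace is spanned by coordinate vectors. Then $\Lambda=VM^{-1}$ is diagonal. Since $V=\Lambda M$ is symmetric, $\Lambda$ commutes with $M$. Thus $V=\Lambda^{1/2}M\Lambda^{1/2}$, which has the same correlation matrix as $M$.

Conversely, suppose that the correlation matrix is constant, and let $W$ be invariant. For all $\tau\ge0$,

$$
(M_{ij}+\tau N_{ij})^2M_{ii}M_{jj}=M_{ij}^2(M_{ii}+\tau N_{ii})(M_{jj}+\tau N_{jj}).
$$

If $M_{ij}=0$, this gives $N_{ij}=0$. Otherwise, comparing coefficients gives $N_{ij}/M_{ij}=N_{ii}/M_{ii}=N_{jj}/M_{jj}$. In both cases $N_{ij}=(N_{ii}/M_{ii})M_{ij}$. Hence $\Pi=NM^{-1}$ is diagonal, and its range $W$ is spanned by coordinate vectors. This proves part 3.

For part 5, let $\bar\varphi$ be the Haar average. Then $\mathbb E_\pi\varphi=\mathbb E_\pi\bar\varphi$ for every invariant $\pi$, so the expectation is constant if $\bar\varphi$ is almost everywhere constant. Otherwise, for a suitable $y$, conditioning $Q_0$ on $\{\bar\varphi>y\}$ and on its complement gives two invariant distributions with different expectations. $\square$

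### B.3 Proof of Theorem 4.2

**Setup.** The function $k(t)=f(t)-tf'(t)$ is $C^2$ near $1$, with

$$
k'(1)=-f''(1)\neq0,\qquad k''(1)=-f''(1)-f'''(1)\neq0.
$$

Let $\psi$ be the local inverse of $k-k(1)$. It is $C^2$, with $\psi(0)=1$, $\psi'(0)\neq0$ and $\psi''(0)\ne0$.

Let $\mathcal V$ be the space of $\mathcal G$-invariant functions in $\mathbb R+C_c^\infty(\mathbb R^d)$, with the $C^2$ norm. Every bounded $\mathcal I$-measurable function is the almost everywhere limit of a uniformly bounded sequence in $\mathcal V$. To see this, approximate it in $L^1(Q_0)$ by uniformly bounded test functions, average these over $\mathcal G$, and pass to a subsequence. Consequently, no nonzero integrable $\mathcal I$-measurable function is orthogonal to $\mathcal V$. So, for linearly independent, integrable, $\mathcal I$-measurable functions $\phi_1,\dots,\phi_l$,

$$
v\mapsto(\mathbb E[v\phi_i])_{i\le l}\quad\text{maps }\mathcal V\text{ onto }\mathbb R^l. \tag{11}
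$$

Let $\Phi,\varphi$ describe the level set of $S$ through $Q_0$. Let $w=(w_1,\dots,w_N)$ be a basis of the span of $1$ and the entries of $\mathbb E[s\mid\mathcal I]$ and $\mathbb E[\varphi\mid\mathcal I]$. By (11), choose $\zeta_j\in\mathcal V$ with $\mathbb E[w_i\zeta_j]=\mathbf 1\{i=j\}$.

**Step 1: a perturbation direction.** Lemma A.1, with weights $(\frac12,\frac12)$, gives an $\mathcal I$-measurable $\chi$ with values $\pm1$ such that

$$
\mathbb E[\chi w_i]=\mathbb E[\chi w_i\zeta_j]=0\qquad\text{for all }i,j.
$$

The $2N$ functions $w_i,\chi w_i$ are linearly independent. Indeed, if $\beta^\top w+\chi\,\gamma^\top w=0$, testing against the $\zeta_j$ gives $\beta=0$, and then $\gamma=0$.

Approximate $\chi$ boundedly and almost everywhere by $v\in\mathcal V$, and put

$$
v_0=v-\sum_j\mathbb E[vw_j]\,\zeta_j.
$$

Then $\mathbb E[v_0w]=0$, and $v_0w_i\to\chi w_i$ in $L^1$ along the approximation. Linear independence is an open condition, so we may fix $v_0$ such that the functions $w_i,v_0w_i$ are independent.

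**Step 2: a nearby submersion.** Since $\mathbb Ev_0=0$, the implicit function theorem gives constants $c_\tau=o(\tau)$ such that $v^\tau=\tau v_0+c_\tau$ satisfies $\mathbb E\psi(v^\tau)=1$. We also have $\mathbb E[v^\tau s]=0$. As $\tau\to0$,

$$
\frac{\psi'(v^\tau)-\psi'(0)}\tau\longrightarrow\psi''(0)\,v_0\qquad\text{uniformly}.
$$

Hence the functions $w_i,\psi'(v^\tau)w_i$ are independent for small $\tau\ne0$. By (11), the map

$$
v\mapsto\big(\mathbb E[vw],\ \mathbb E[\psi(v)w]\big)\in\mathbb R^{2N} \tag{12}
$$

has surjective derivative at $v^\tau$. Fix such a $\tau$, small enough that $P_\tau=\psi(v^\tau)Q_0$ lies in $\operatorname{dom}(S)$. This is possible because Condition (C) places in $\operatorname{dom}(S)$ every invariant distribution whose density ratio is uniformly close enough to $1$.

**Step 3: moving the statistic.** Choose an invariant $\pi\in\operatorname{dom}(S)$ with $S(\pi)\ne S(Q_0)$. Applying (9) to $\pi$ and to $P_\tau$ and subtracting, we obtain a bounded, centred, $\mathcal I$-measurable $\xi$ with

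$$
\mathbb E[\xi\varphi]=\mathbb E_\pi\varphi-\mathbb E_{P_\tau}\varphi.
$$

Apply the inverse function theorem to (12) on a suitable $2N$-dimensional affine subspace of $\mathcal V$ through $v^\tau$. For small $\eta>0$ it gives $v\in\mathcal V$, tending to $v^\tau$ as $\eta\to0$, with

$$
\mathbb E[vw]=\mathbb E[v^\tau w],\qquad \mathbb E[\psi(v)w]=\mathbb E[\psi(v^\tau)w]+\eta\,\mathbb E[\xi w].
$$

By the choice of $w$, the measure $P=\psi(v)Q_0$ is an invariant probability measure, and

$$
\mathbb E[k(\psi(v))s]=\mathbb E[vs]=0,\qquad \mathbb E_P\varphi=(1-\eta)\mathbb E_{P_\tau}\varphi+\eta\,\mathbb E_\pi\varphi.
$$

Taking first $\tau$ and then $\eta$ small, we ensure that $P\in\operatorname{dom}(S)$ and $\|\log\psi(v)\|_{C^2}<\varepsilon$. By Lemma A.3, we also ensure that $Q_0$ is the unique minimiser for $P$.

Finally, the map $\eta\mapsto\Phi\big((1-\eta)\mathbb E_{P_\tau}\varphi+\eta\,\mathbb E_\pi\varphi\big)$ is analytic on a neighbourhood of $[0,1]$ and is nonzero at $\eta=1$. It is therefore nonzero for arbitrarily small $\eta>0$. For such $\eta$ we have $S(P)\neq S(Q_0)$. $\square$
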